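# Relaxation methods for strictly convex separable costs: overshooting line search and rate of convergence

Claude

*Autonomous unpublished manuscript*

We study dual Gauss–Seidel relaxation for problems that have a strictly convex, lower semicontinuous, separable cost, linear equality constraints, and an optimal solution. The line search may overshoot, reversing the sign of the relaxed residual and even increasing the dual cost. We prove convergence to the optimal primal solution and the optimal dual cost, provided that every coordinate is relaxed infinitely often and the relative overshoot stays below a positive threshold that depends only on the constraint matrix. No threshold works for all matrices. Under the same assumptions we bound the number of sweeps needed to halve the primal error, near the solution, by a multiple of a one-dimensional condition number of the cost. For every cost we give a corresponding lower bound on suitable two-variable problems. The threshold and the multiple come from a compactness argument and are not explicit.

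*Key words:* Gauss–Seidel relaxation, overrelaxation, separable cost, rate of convergence, iterative scaling.

## 1. Introduction

This paper is concerned with the problem

$$\text{minimize}\quad f(x)=\sum_{j=1}^m f_j(x_j)\qquad\text{subject to}\quad Ex=0, \tag{1}$$

where $f_j:\mathbb R\to(-\infty,\infty]$ and $E$ is an $n\times m$ matrix with entries $e_{ij}$ and columns $E_j$. Two assumptions are in force throughout.

**Assumption A.** Every $f_j$ is lower semicontinuous and is strictly convex on its effective domain.

**Assumption B.** Problem (1) has an optimal solution $x^*$ with $f(x^*)<\infty$.

By strict convexity $x^*$ is unique. Let $l_j\le c_j$ be the endpoints, possibly infinite, of the effective domain of $f_j$. A variable with $l_j=c_j=1$ supplies a nonzero right hand side when one is wanted. We leave aside the trivial case where $l_j=c_j$ for all $j$.

Let $g_j$ be the conjugate of $f_j$, and let $J_j$ be the interior of its effective domain. The function $g_j$ is essentially smooth [13, Theorem 26.3]. Consequently $J_j$ is a nonempty open interval, and for $t\in J_j$ the number $\nabla g_j(t)$ is the only point at which $t$ is a subgradient of $f_j$. The function $\nabla g_j$ is continuous and nondecreasing. It tends to $l_j$ and $c_j$ at the two ends of $J_j$, and its limit at a finite end is infinite. We write $J=J_1\times\dots\times J_m$ and $\nabla g(t)=(\nabla g_1(t_1),\dots,\nabla g_m(t_m))$.

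The dual problem is

$$\text{minimize}\quad q(p)=\sum_{j=1}^m g_j(E_j^{T}p). \tag{2}$$

On the open convex set $P=\{p\mid E^Tp\in J\}$ the dual cost is differentiable, with gradient

$$d(p)=Ex,\qquad\text{where } x=\nabla g(E^Tp). \tag{3}$$

The relaxation method changes one price $p_s$ at a time so as to bring the residual $d_s(p)$ closer to zero. With exact line search it is a form of Bregman's method of successive projections [3].

Tseng and Bertsekas [17] proved that the primal vectors converge to $x^*$ and the dual costs to $-f(x^*)$. They assumed that every $g_j$ is real valued, which for a feasible problem implies Assumption B and $P=\mathbb R^n$. They also assumed an essentially cyclical order of relaxation (somewhat less for strongly convex costs) and a line search that never changes the sign of $d_s$. They gave no rate. Nonseparable costs were later treated in [16, 18]. Arbitrary orders were treated in [2] for networks and by Kiwiel [7] for a broad class of costs, so freedom in the order is not in itself new. Overrelaxation has been considered as well [7, 15, 16], but the global analyses known to us require a sufficient improvement of the dual cost, and how much overshoot this permits depends on $f$.

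Linear rates are known under regularity conditions, such as existence of a dual solution together with nondegenerate curvature at the optimum [6, 8, 9]. For the entropy cost, Peyré [12] obtains an $O(1/k)$ rate for the dual cost when the dual iterates are bounded. Wang [19] recently obtained the sharp $O(1/k)$ rate for Sinkhorn's matrix scaling method without assuming that a dual solution exists.

We strengthen the theorem of [17] in two ways. In both, the order is arbitrary provided that every price is relaxed infinitely often.

First, neither the sign restriction nor dual descent is needed. For each $E$ there is a $\bar\gamma>0$ such that the residual may overshoot zero by the fraction $\bar\gamma$ of its old value, *whatever the cost* (Proposition 1). The dependence on $E$ cannot be removed (Proposition 4).

Second, we give a rate under Assumptions A and B alone (Proposition 2). It is expressed through a ratio of increments of the derivatives of the $f_j$ near $x^*$. For every cost, the same ratio yields a lower bound on suitable two-variable problems (Proposition 3). As one application, the order $O(1/k)$ of [19] holds for the entropy cost with an arbitrary constraint matrix. Our constants are not explicit, and we make no claim about convergence of the prices.

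The main tool is a finite approximation lemma that is uniform over all separable costs (Lemma 1). Its simplest consequence, Lemma 3, has two precedents. For quadratic costs it is akin to the boundedness of successive projections on hyperplanes [1, 10]. For $\nabla g_j=\log$ it is a statement about the toric differential inclusions of Craciun [4], which arise in the persistence problem for reaction networks; a solution of that problem is given in the recent preprint [11]. We owe to this line of work the idea of confining trajectories by finitely many linear functions with suitably chosen slopes. None of these results is used in our proofs.

## 2. Algorithm description

The method has two parameters. The scalar $\delta\in(0,1)$ limits how far the line search may fall short, and the scalar $\gamma\in[0,1]$ limits how far it may overshoot. Starting from any $p\in P$, it repeats the following step.

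**Relaxation Iteration**

Select an index $s$ and let $\beta=d_s(p)$.

If $\beta=0$, leave $p$ unchanged.

Otherwise change $p_s$ alone, to obtain any $p'\in P$ with

$$-\gamma\le d_s(p')/\beta\le\delta. \tag{4}$$

For $\gamma=0$ this is the line search of [17]. Requiring $d_s(p')=-\gamma\beta$ gives overrelaxation of the residual with factor $1+\gamma$.

The iteration can always be carried out. Suppose that $\beta>0$, the other case being symmetric, and let $p_s$ decrease. Then no term $e_{sj}\nabla g_j(E_j^Tp)$ of $d_s(p)$ increases. If the boundary of $P$ is reached, one of these terms tends to $-\infty$. If it is not, then $d_s(p)$ tends to

$$\sum_{e_{sj}>0}e_{sj}l_j+\sum_{e_{sj}<0}e_{sj}c_j\le\sum_j e_{sj}x_j^*=0 .$$

In both cases $d_s(p)$ passes through the value $\delta\beta$.

When $\gamma>0$ the iteration need not be a descent step. Take $n=m=1$, $E=1$, and $f(\xi)=\xi^2/2$ with effective domain $[-\gamma,1]$. From $p=1$, rule (4) permits every $p'\le-\gamma$, and $q(p')=\gamma|p'|-\gamma^2/2$ can be arbitrarily large.

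On the order of relaxation we ask only the following.

**Assumption C.** Every index is selected infinitely often.

We can then fix integers $0=\tau_0<\tau_1<\cdots$ such that every index is selected in at least one of the iterations $\tau_k,\dots,\tau_{k+1}-1$. We call such a group of iterations a *sweep*. The lengths of the sweeps need not be bounded.

## 3. Convergence analysis

Since the dual cost cannot serve as a measure of progress, we argue as follows. On a finite piece of the trajectory we maximize a linear function $z^Tt$ of the vector $t=E^Tp$. Lemma 1 lets us choose $z$ so that, at each maximizer, the scaled primal error is close to $z$. A step arriving at a maximizer must then have overshot by a definite amount, which is impossible when $\gamma$ is small. This bounds the primal error, and a refinement bounds the total length of the steps taken with a large residual. Finally we show that every sweep contains such a step until the error has been halved.

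Iteration $r$ selects the index $s^r$ and turns $p^r$ into $p^{r+1}$. We write

$$t^r=E^Tp^r,\qquad x^r=\nabla g(t^r),\qquad d^r=Ex^r,\qquad \beta^r=d^r_{s^r},\qquad \Delta_k=\sup_{r\ge\tau_k}\|x^r-x^*\|,$$

where $\|\cdot\|$ is the maximum norm. We also set $L=\max\{1,\max_i\sum_j|e_{ij}|\}$ and $B=[-1,1]^m$. Increasing $\delta$ only weakens (4), so we assume that $\delta\ge 1/2$.

A finite nonempty family of triples $(u^k,y^k,\mu_k)\in\mathbb R^m\times B\times\mathbb R$ is called *ordered* if, for all $j,k,k'$,

$$y_j^k<y_j^{k'}\ \Longrightarrow\ u_j^k<u_j^{k'} .$$

This holds whenever $y^k_j$ is a nondecreasing function of $u^k_j$ for each $j$. A *maximizer for $z$* is an index $k$ at which $z^Tu^k+\mu_k$ is largest.

**Lemma 1.** *For every function $\epsilon:B\to(0,\infty)$ there is a finite set $Z\subset B$ with the following property. For every ordered family there is a $z\in Z$ such that all maximizers $k$ for $z$ satisfy $\|y^k-z\|\le\epsilon(z)$.*

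The function $\epsilon$ need not be bounded away from zero, and $Z$ does not depend on the family. The proof is in the Appendix.

Let $V$ consist of the rows of $E$, the unit vectors of $\mathbb R^m$, and the negatives of all these vectors.

**Lemma 2.** *For every $\theta\in(0,1)$ there is an $\eta\in(0,\theta)$, depending only on $E$ and $\theta$, with the following property. For every ordered family there is a $z\in B$ such that all maximizers $k$ for $z$ satisfy:*

(a) $\|y^k-z\|\le\theta$;

(b) $v^Ty^k>\eta$ *for every $v\in V$ with $v^Tz>0$;*

(c) $\|y^k\|>\eta$ *if $z\ne0$.*

**Proof.** Apply Lemma 1, taking for $\epsilon(z)$ the smallest of $\theta$ and the positive numbers of the form $v^Tz/(2L)$ with $v\in V$. Then (a) holds, and $v^Ty^k\ge v^Tz/2$ whenever $v\in V$ and $v^Tz>0$. Since $Z$ and $V$ are finite, we can choose $\eta\in(0,\theta)$ smaller than every positive number $v^Tz/2$ with $v\in V$ and $z\in Z$. This gives (b). Part (c) follows from (b) applied to the unit vectors and their negatives. □

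A *path* is a sequence $u^0,\dots,u^N$ in $J$ with $u^k-u^{k-1}=\alpha_kv^k$, where $\alpha_k\ge0$ and $v^k$ or $-v^k$ is a row of $E$.

**Lemma 3.** *There is a constant $A\ge1$, depending only on $E$, with the following property. Given a path, a vector $\bar x\in\mathbb R^m$ and a scalar $\varepsilon>0$, let $y^k=\nabla g(u^k)-\bar x$. If $\|y^0\|\le\varepsilon$ and $(v^k)^Ty^k\le\varepsilon$ for all $k\ge1$, then $\|y^k\|\le A\varepsilon$ for all $k$.*

**Proof.** Let $\eta$ correspond to $\theta=1/2$ in Lemma 2, and put $A=1/\eta$ and $\rho=A\varepsilon$. If the conclusion fails, stop the polygonal line at the first point $u$ where $\|\nabla g(u)-\bar x\|=\rho$. Shortening the last step preserves the hypothesis, because $v^T\nabla g(u+\alpha v)$ is nondecreasing in $\alpha$. We may thus assume that $\|y^k\|\le\rho$ for all $k$ and $\|y^N\|=\rho$.

Apply Lemma 2 to the family $(u^k,y^k/\rho,0)$. If $z=0$, then $N$ is a maximizer, contrary to (a). So $z\ne0$. Let $k$ be the first maximizer. Since $\|y^0\|\le\eta\rho$, part (c) gives $k\ge1$. Hence $(v^k)^Tz>0$, and (b) gives $(v^k)^Ty^k>\eta\rho=\varepsilon$, a contradiction. □

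The next lemma replaces the usual estimate of the decrease in dual cost.

**Lemma 4.** *Let $\theta,\eta$ be as in Lemma 2 and let $\rho>0$. Given a path, let $y^k=\nabla g(u^k)-x^*$, and suppose that*

$$\|y^k\|\le\rho\ \ (k\ge0),\qquad (v^k)^Ty^k\le\eta\rho\ \ (k\ge1),\qquad \|y^N\|>\theta\rho .$$

*Call step $k$ steep if $(v^k)^Ty^k\le-2L\theta\rho$. Let $\hat u_j=u^0_j$ if $|y_j^0|\le\eta\rho$, and otherwise choose $\hat u_j\in J_j$ with $\nabla g_j(\hat u_j)=x_j^*+\eta\rho\operatorname{sign}y_j^0$. Then*

$$\sum_{k\ \mathrm{steep}}\alpha_k\le\frac1{L\theta}\sum_{j=1}^m|u_j^0-\hat u_j|. \tag{5}$$

**Proof.** The number $\hat u_j$ exists because the value prescribed for $\nabla g_j$ lies strictly between two points of the effective domain of $f_j$. Let $\mu_k$ be $L\theta$ times the sum of $\alpha_i$ over the steep steps $i\le k$. Apply Lemma 2 to the triples $(u^k,y^k/\rho,\mu_k)$ together with the extra triple

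$$\big(\hat u,\ (\nabla g(\hat u)-x^*)/\rho,\ \mu_N\big).$$

If $z=0$, then $N$ is a maximizer, contrary to (a). So $z\neq0$, and by (c) the extra triple is not a maximizer.

Let $k$ be the first maximizer, and suppose that $k\ge1$. Then

$$\alpha_k(v^k)^Tz+\mu_k-\mu_{k-1}>0. \tag{6}$$

If step $k$ is steep, (a) gives $(v^k)^Tz\le-2L\theta+L\theta=-L\theta$, which contradicts (6). If it is not steep, (6) gives $(v^k)^Tz>0$, and then (b) contradicts $(v^k)^Ty^k\le\eta\rho$.

Therefore $k=0$, and so $z^Tu^0\ge z^T\hat u+\mu_N$. Since $z\in B$, this implies (5). □

To produce steep steps we need two lemmas on residuals. The first is a sign conformity argument of a kind standard in monotropic programming [14].

**Lemma 5.** *There is a constant $\kappa\ge1$, depending only on $E$, such that $\|x^r-x^*\|\le\kappa\|d^r\|$ for all $r$.*

**Proof.** Let $y=x^r-x^*$. Let $\Gamma$ be the closed cone of vectors $w$ such that, for each $j$, either $w_j=0$ or $w_jy_j>0$. Suppose that $\Gamma$ contains some $w\ne0$ with $Ew=0$, scaled so that $|w_j|\le|y_j|$ for all $j$. The point $x_j^*+w_j$ lies between $x_j^*$ and $x_j^r$, and $t_j^r$ is a subgradient of $f_j$ at $x_j^r$. Strict convexity therefore gives

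$$f_j(x_j^*+w_j)-f_j(x_j^*)<t_j^rw_j\qquad\text{whenever } w_j\ne0 .$$

Summing, we get $f(x^*+w)-f(x^*)<(p^r)^TEw=0$, contrary to the optimality of $x^*$.

So $Ew\neq0$ for all nonzero $w\in\Gamma$, and by compactness $\|w\|/\|Ew\|$ is bounded on $\Gamma\setminus\{0\}$. There are only finitely many such cones. The result follows because $y\in\Gamma$ and $Ey=d^r$. □

**Lemma 6.** *There is a constant $D\ge1$, depending only on $E$, such that for all $k$*

$$\|d^{\tau_k}\|\le D\max_{\tau_k\le r<\tau_{k+1}}|\beta^r| .$$

**Proof.** Write $\tau=\tau_k$ and let $\varepsilon$ be the maximum on the right. If $\varepsilon=0$, no price changes during the sweep and $d^\tau=0$. So let $\varepsilon>0$. Number the indices in the order in which they are first selected in the sweep, and let $r_i$ be the iteration at which $i$ is first selected. Define

$$D_1=1,\qquad D_{i+1}=1+LA(1+D_i).$$

We show by induction that $|d_i^\tau|\le D_i\varepsilon$. This is clear for $i=1$. Suppose it holds for $1,\dots,i$. Each iteration $r$ with $\tau\le r<r_{i+1}$ selects some $s\le i$, so by (4)

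$$|d_s^{r+1}-d_s^\tau|\le(1+D_i)\varepsilon .$$

Lemma 3, applied to the path $t^\tau,\dots,t^{r_{i+1}}$ with $\bar x=x^\tau$, gives $\|x^{r_{i+1}}-x^\tau\|\le A(1+D_i)\varepsilon$. Hence

$$|d_{i+1}^\tau|\le|\beta^{r_{i+1}}|+LA(1+D_i)\varepsilon\le D_{i+1}\varepsilon .$$

We may take $D=D_n$. □

We now fix the constants. Let $\theta=1/(8LA\kappa D)$, let $\eta$ correspond to this $\theta$ in Lemma 2, and put

$$\bar\gamma=\min\Big\{\frac1{LA},\frac\eta L\Big\},\qquad K=\max\Big\{\frac1\eta,\ \frac m\theta,\ \frac1{4(1-\delta)\theta}\Big\}. \tag{7}$$

Thus $\bar\gamma$ depends only on $E$, while $K\ge2$ depends only on $E$ and $\delta$.

**Lemma 7.** *If $\gamma\le\bar\gamma$, then $\|x^{r'}-x^*\|\le A\|x^r-x^*\|$ whenever $r\le r'$.*

**Proof.** Since $d_s$ is nondecreasing in $p_s$, rule (4) moves $p_s$ in the direction opposite to the sign of $\beta$. Hence the vectors $t^i$ form a path. Because $Ex^*=0$, the direction $v$ of iteration $i$ satisfies

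$$v^T(x^{i+1}-x^*)\le\gamma|\beta^i|\le\gamma L\|x^i-x^*\|. \tag{8}$$

Let $\varepsilon=\|x^r-x^*\|$. If $\varepsilon=0$, no price changes again. Otherwise suppose inductively that $\|x^i-x^*\|\le A\varepsilon$ for $r\le i<r'$. For these $i$ the right side of (8) is at most $\varepsilon$, so Lemma 3 gives $\|x^{r'}-x^*\|\le A\varepsilon$. □

The cost enters our estimates through two quantities. Given $\rho>0$, consider all indices $j$ and all pairs $t,t'\in J_j$ for which

$$y=\nabla g_j(t)-x_j^*\quad\text{and}\quad y'=\nabla g_j(t')-x_j^*$$

lie in $[-\rho,\rho]$. Define

$$\begin{aligned}
\omega_K(\rho)&=\inf\{|t-t'|\ :\ |y-y'|\ge\rho/K\},\\
\Omega_K(\rho)&=\sup\{|t-t'|\ :\ y,y'\ge\rho/K\ \text{ or }\ y,y'\le-\rho/K\}.
\end{aligned}\tag{9}$$

So $\omega_K(\rho)$ is the least increase of a derivative of an $f_j$ over a distance $\rho/K$, within $\rho$ of $x_j^*$. The number $\Omega_K(\rho)$ is the greatest change of a derivative between the distances $\rho/K$ and $\rho$ from $x_j^*$. A corner of $f_j$ at $x_j^*$ itself does not contribute to $\Omega_K(\rho)$.

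We always have $\omega_K(\rho)>0$. Indeed, the open interval between $x_j^*+y$ and $x_j^*+y'$ contains two consecutive points of a fixed finite grid with spacing $\rho/(3K)$. Between two such points the derivative of $f_j$ increases by a positive amount.

Let $\rho_0\in(0,\infty]$ be the smallest nonzero number among the $x_j^*-l_j$ and $c_j-x_j^*$. For $\rho<\rho_0$, the points involved in $\Omega_K(\rho)$ lie in compact subsets of the intervals $(l_j,c_j)$, and both quantities in (9) are finite and positive. For such $\rho$ we define the *condition number at scale $\rho$* by

$$\chi_K(\rho)=\Omega_K(\rho)/\omega_K(\rho).$$

**Lemma 8.** *Let $\gamma\le\bar\gamma$, $\rho>0$ and $\Delta_k\le\rho$. Form $\hat u$ from $u^0=t^{\tau_k}$ as in Lemma 4. If $h\ge1$ and $\Delta_{k+h}>\rho/2$, then*

$$h\,\omega_K(\rho)\le\frac1\theta\sum_{j=1}^m|t_j^{\tau_k}-\hat u_j|. \tag{10}$$

**Proof.** By Lemma 7, $\|x^r-x^*\|>\rho/(2A)>\theta\rho$ for all $r\le\tau_{k+h}$. By Lemmas 5 and 6, each of the $h$ sweeps between $\tau_k$ and $\tau_{k+h}$ therefore contains an iteration $r$ with

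$$|\beta^r|\ge\frac{\rho}{2A\kappa D}=4L\theta\rho .$$

Choose one such iteration in each sweep, and split its step in two at a point where the relaxed residual equals $\delta\beta^r$. Such a point exists by (4) and continuity.

The first of the two pieces is steep, since $\delta\ge1/2$. Along it the residual changes by $(1-\delta)|\beta^r|$, so some $x_j$ changes by at least $4(1-\delta)\theta\rho\ge\rho/K$. Each primal coordinate is monotone along a step, so the primal error is at most $\rho$ at the new point too. It follows that $t_j$ changes by at least $\omega_K(\rho)$, and the first piece has stepsize $\alpha\ge\omega_K(\rho)/L$.

By (7) and (8), the subdivided path from $t^{\tau_k}$ to $t^{\tau_{k+h}}$ satisfies the hypotheses of Lemma 4. Now (5) gives (10). □

Lemma 8 yields both of our main results.

**Proposition 1.** *There is a $\bar\gamma>0$, depending only on $E$, such that under Assumptions A, B and C, for every $\delta\in(0,1)$, $\gamma\in[0,\bar\gamma]$ and $p^0\in P$,*

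$$x^r\to x^*\qquad\text{and}\qquad q(p^r)\to-f(x^*).$$

**Proof.** The sequence $\{\Delta_k\}$ is nonincreasing, and its terms are finite by Lemma 7. Suppose that its limit $\Delta$ is positive. Choose $\rho\in(\Delta,2\Delta)$ and $k$ with $\Delta_k\le\rho$. Then (10) holds for every $h\geq1$, with a right side independent of $h$. This is impossible, so $x^r\to x^*$.

For the dual cost we argue as in [17]. Since $(t^r)^Tx^*=0$,

$$q(p^r)+f(x^*)=\sum_{j=1}^m\big[f_j(x_j^*)-f_j(x_j^r)+t_j^r(x_j^r-x_j^*)\big], \tag{11}$$

and each bracket is nonnegative by the subgradient inequality. For large $r$ with $x_j^r>x_j^*$, the number $t_j^r$ is bounded above by a subgradient of $f_j$ at a fixed point of $(x_j^*,c_j)$. Similarly, $t_j^r$ is bounded below for large $r$ with $x_j^r<x_j^*$. Thus $\limsup_r t_j^r(x_j^r-x_j^*)\le0$. By the lower semicontinuity of $f_j$, each bracket tends to zero. □

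The case $\gamma=0$ contains Propositions 1 and 2 of [17].

**Proposition 2.** *Under the hypotheses of Proposition 1, the constant $K$ of (7), which depends only on $E$ and $\delta$, has the following property. For every $\rho\in(0,\rho_0)$ and all integers $k,h\ge0$,*

$$\Delta_k\le\rho\ \text{ and }\ h>K\chi_K(\rho)\quad\Longrightarrow\quad\Delta_{k+h}\le\rho/2 .$$

*Consequently, if $\Delta_k\le\rho$, then $\Delta_{k+h}\le2^{-i}\rho$ as soon as*

$$h\ge\sum_{\ell=0}^{i-1}\big(1+K\chi_K(2^{-\ell}\rho)\big). \tag{12}$$

**Proof.** Since $\eta\ge1/K$, every term of the sum in (10) is at most $\Omega_K(\rho)$. So if $\Delta_{k+h}>\rho/2$, Lemma 8 gives $h\le(m/\theta)\chi_K(\rho)\le K\chi_K(\rho)$. This proves the first assertion, and repeated application proves the second. □

The bound becomes concrete when the curvature of the cost lies between two powers.

**Corollary.** *Under the hypotheses of Proposition 1, suppose that there are numbers $-1<a\le b$ and $\sigma_1,\sigma_2>0$ such that each $f_j$ is twice continuously differentiable, with*

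$$\sigma_1|\xi-x_j^*|^{b-1}\le f_j''(\xi)\le\sigma_2|\xi-x_j^*|^{a-1},$$

*at all $\xi\in(l_j,c_j)$ that are sufficiently near to but different from $x_j^*$. If $a=b$, then $\Delta_k$ tends to zero at least geometrically. If $a<b$, then*

$$\Delta_k=O\big(k^{-1/(b-a)}\big).$$

*In both cases $q(p^r)+f(x^*)=O(\Delta_k^{1+a})$ as $k\to\infty$, uniformly over $r\ge\tau_k$.*

**Proof.** For small $\rho$, integration gives $\Omega_K(\rho)=O(\rho^a)$. Any subinterval of $[-\rho,\rho]$ of length $\rho/K$ contains an interval of length $\rho/(4K)$ at distance at least $\rho/(4K)$ from zero. Hence $\omega_K(\rho)$ is at least a positive multiple of $\rho^b$.

Thus $\chi_K(\rho)=O(\rho^{a-b})$. For fixed small $\rho$, the sum in (12) is $O(i)$ if $a=b$ and $O(2^{i(b-a)})$ if $a<b$. Since $\Delta_k\to0$, the bounds on $\Delta_k$ follow.

For large $r$, the $j$th bracket in (11) equals $\int_{x_j^*}^{x_j^r}(\xi-x_j^*)f_j''(\xi)\,d\xi$, which is $O(|x_j^r-x_j^*|^{1+a})$. □

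The entropy costs $f_j(\xi)=\xi\log(\xi/w_j)-\xi$ on $[0,\infty)$, with $w_j>0$, satisfy the hypothesis with $a=0$ and $b=1$, whether or not some $x_j^*$ vanish. Therefore, for any feasible system of linear equations, the primal error and the dual cost error after $k$ sweeps are both $O(1/k)$. No optimal price vector need exist.

The exponent in the bound on $\Delta_k$ is attained whenever $-1<a<b$ and $b>0$. Let $f_1(\xi)=|\xi|^{1+b}/(1+b)$, and let $f_2$ be continuous on its effective domain $[0,\infty)$ with $f_2''(\xi)=\xi^{a-1}$. Let $E$ have the rows $(1,0)$ and $(1,1)$, so that $x^*=0$. Use cyclical exact line search, and let $\xi_k$ be the value of $x_2$ after $k$ sweeps, with $\xi_0>0$. The first step of a sweep makes $t_1=0$. The second decreases $t_1$ and $t_2$ equally until $x_1=-x_2$. Hence $\int_{\xi_{k+1}}^{\xi_k}\xi^{a-1}d\xi=\xi_{k+1}^b$, and

$$\xi_{k+1}^{a-b}-\xi_k^{a-b}=(b-a)\int_{\xi_{k+1}}^{\xi_k}\xi^{a-b-1}\,d\xi\le b-a .$$

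It follows that $\xi_k\ge\big(\xi_0^{a-b}+(b-a)k\big)^{-1/(b-a)}$.

For a particular matrix the method may be faster than Proposition 2 indicates. In the worst case over matrices, however, the condition number gives a lower bound for every cost and at every scale below $\rho_0$.

**Proposition 3.** *Let $f$ and $x^*$ be given, let $K\ge2$ be arbitrary, and let $\rho\in(0,\rho_0)$. There is a problem of the form (1), with $m=n=2$ and optimal solution $0$, such that:*

(a) *each of its two costs has the form $\xi\mapsto f_j(x_j^*\pm\xi)$ for some $j$;*

(b) *its matrix belongs to a finite set that depends only on $K$;*

(c) *from some starting point with primal error at most $\rho$, every execution of the method with $\gamma=0$ has primal error at least $\rho/K$ at all iterations $r\le\chi_K(\rho)/(28K^3)$.*

**Proof.** Write $\omega$ and $\Omega$ for the quantities (9). Let $X_1,X_2$ denote the derivatives of the conjugates of the two new costs. By the definition of $\omega$, we can choose the first cost and numbers $t<t'$ such that

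$$t'-t\le2\omega,\qquad y=X_1(t)\ge-\rho,\qquad y'=X_1(t')\le\rho,\qquad y'-y\ge\rho/K .$$

We can choose the second cost so that $X_2^{-1}([\rho/K,\rho])$ has length $\Omega$. Divide $[\rho/K,\rho]$ into $\lceil6K^2\rceil$ equal closed intervals. For one of them, say $[\xi_0,\xi_1]$, the interval $I=X_2^{-1}([\xi_0,\xi_1])$ has length at least $\Omega/(7K^2)$.

Since $\xi_0\le\rho$, there are distinct integer multiples $\lambda_1,\lambda_2$ of $1/(5K)$ with

$$y+\frac\rho{5K}\le\lambda_s\xi_0\le y'-\frac\rho{5K},\qquad s=1,2 .$$

They satisfy $|\lambda_s|\le K$. Hence $y<\lambda_s\xi<y'$ for all $\xi\in[\xi_0,\xi_1]$. Take the matrix with rows $(1,-\lambda_1)$ and $(1,-\lambda_2)$. It is invertible, so the only feasible solution is $0$, and we may start with $t_1\in[t,t']$ and with $t_2$ at the midpoint of $I$.

Suppose that $t_1\in[t,t']$ and that $t_2\in I$ is at distance at least $2K\omega$ from the ends of $I$. If $p_s$ is varied so that $t_1$ ranges over $[t,t']$, then $t_2$ stays in $I$. The residual $x_1-\lambda_sx_2$ is negative when $t_1=t$ and positive when $t_1=t'$. An iteration with $\gamma=0$ therefore keeps $t_1$ in $[t,t']$ and changes $t_2$ by at most $2K\omega$.

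By induction, $t_2^r\in I$, and hence $x_2^r\ge\rho/K$, as long as $2K\omega r\le\Omega/(14K^2)$. □

Finally we show that the threshold $\bar\gamma$ must depend on the matrix, even if steps that increase the dual cost are forbidden.

**Proposition 4.** *For every $\gamma\in(0,1)$ there is a problem (1) with an invertible $2\times2$ matrix, and with smooth costs whose second derivatives lie between two positive constants, on which the cyclical method with $d_s(p')=-\gamma\beta$ has a nonoptimal periodic orbit. The dual cost is constant on this orbit.*

**Proof.** Fix $w>1/\gamma$. The function

$$\nu(\zeta)=\frac{(w+1)\zeta-(w-1)}{(w-1)\zeta+(w+1)}$$

satisfies $\nu(1)=1/w$ and $\nu(w)=1$, so $\nu(\zeta)=\gamma$ for some $\zeta\in(1,w)$. Choose a smooth odd function $X$, with derivative between two positive constants, such that $X(1)=1$ and $X(w)=\zeta$. Let $f_1=f_2$ have derivative $X^{-1}$. Let $E$ have the rows $(1-w,\,1+w)$ and $(1+w,\,w-1)$, so that $x^*=0$.

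Consider the following cycle of vectors $t$:

$$(w,-1)\to(1,w)\to(-w,1)\to(-1,-w)\to(w,-1).$$

Its steps are, up to sign, alternately the first and the second row of $E$. The corresponding primal vectors are $(\zeta,-1)$, $(1,\zeta)$, $(-\zeta,1)$ and $(-1,-\zeta)$. Substitution shows that each step multiplies the relaxed residual by $-\nu(\zeta)=-\gamma$. Since $g_1=g_2$ is even, the dual cost equals $g_1(1)+g_1(w)$ at all four points. □

## Appendix. Proof of the approximation lemma

We deduce Lemma 1 from a fixed point statement over an ordered field. Over the reals, such statements are proved by maximizing a potential, as in the theory of aggregative games [5]. Over a larger field the maximum need not exist. We therefore first pass to a minimal invariant set, on which the potential can be rescaled to be real valued.

Let $F$ be an ordered field containing $\mathbb R$. If the absolute value of an element of $F$ is bounded by a real number, the element is infinitesimally close to a unique real number, its *standard part*. The standard part map, written $\operatorname{st}$, is real linear and preserves weak inequalities.

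Suppose that $\varphi:B\to F$ and $\pi:B\to F^m$ satisfy

$$\varphi(z')\ge\varphi(z)+\pi(z)^T(z'-z)\qquad\text{for all } z,z'\in B, \tag{A1}$$

and that $T_j:[-1,1]\to F$ is strictly increasing for each $j$. The sets $B$ and $[-1,1]$ still consist of real points. A *move from $z$* replaces one coordinate $z_j$ by a number $w\in[-1,1]$, $w\ne z_j$, such that

$$(w-z_j)\big(\pi_j(z)-T_j(w)\big)\ge0. \tag{A2}$$

We say that the move *crosses* the numbers strictly between $z_j$ and $w$.

**Lemma 9.** *Some point of $B$ admits no move.*

**Proof.** Suppose that every point admits a move.

*Step 1. A minimal invariant set.* Let $C=(C_1,\dots,C_m)$, where each $C_j$ is a closed subset of $[-1,1]$ containing $\pm1$. The components of $[-1,1]\setminus C_j$ are open intervals, which we call *gaps*. The *cell* $Q(z)$ is the box whose $j$th side is $\{z_j\}$ if $z_j\in C_j$, and is otherwise the closure of the gap containing $z_j$. The point $z$ lies in the relative interior of $Q(z)$, and enlarging $C$ can only shrink $Q(z)$.

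Call a pair $(S,C)$ *admissible* if $S$ is a nonempty closed subset of $B$ and:

(i) $Q(z)\subset S$ for all $z\in S$;

(ii) every move from a point of $S$ ends in $S$ and, if it changes coordinate $j$, crosses no point of $C_j$.

The pair with $S=B$ and $C_j=\{-1,1\}$ is admissible. Order the admissible pairs by letting $S$ decrease and $C$ increase. Every chain has an admissible upper bound: intersect the sets $S$, and for each $j$ take the closure of the union of the sets $C_j$. By Zorn's lemma there is a maximal pair $(S,C)$, which we now fix.

*Step 2. There are finitely many gaps.* Let $a_j^-$ and $a_j^+$ be the least and greatest values of $z_j$ on $S$. We claim:

(∗) For each $\xi\in[a_j^-,a_j^+)$ there is a move from $S$ in coordinate $j$ with $z_j\le\xi<w$. For each $\xi\in(a_j^-,a_j^+]$ there is one with $w<\xi\le z_j$.

If the first assertion failed, we could replace $S$ by its nonempty proper subset $S\cap\{z_j\le\xi\}$ and add $\xi$ to $C_j$. The new pair would be admissible, contrary to maximality. The second assertion is symmetric.

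A number outside $(a_j^-,a_j^+)$ is crossed by no move from $S$ in coordinate $j$, so by maximality it belongs to $C_j$. By (∗) and (ii), every point of the compact set $C_j\cap[a_j^-,a_j^+]$ is isolated in that set. Hence there are finitely many gaps, and $S$ is a finite union of cells. There is at least one gap, because points of $S$ admit moves.

*Step 3. Rescaling.* Let $\xi_I$ denote the midpoint of a gap $I$. Choose $h_j:[a_j^-,a_j^+]\to F$ affine with slope $T_j(\xi_I)$ on the closure of each gap $I$ of $C_j$. On $S$ put

$$\psi(z)=\varphi(z)-\sum_jh_j(z_j)+\text{constant}.$$

By (A1), $\psi$ is convex on each cell $Q(z)$ with $z\in S$. The centers of these cells form a finite set $W$. This set contains all their vertices, since a vertex is its own cell. Choose the constant so that $\min_W\psi=0$, and let $M=\max_W\psi$. Convexity gives $\psi\le M$ on $S$. Reflecting a point in the center of its cell then gives $\psi\ge-M$ on $S$.

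Consider a move from $z\in S$ to $z'$ that replaces $z_j$ by $w$. The numbers it crosses lie in a single gap $I$. By (A1), (A2) and the monotonicity of $T_j$,

$$2M\ge\psi(z')-\psi(z)\ge(w-z_j)\big(T_j(\xi)-T_j(\xi_I)\big) \tag{A3}$$

for all $\xi\in I$ in the closed interval between $z_j$ and $w$.

Now let $\xi\ne\xi_I$ be any point of a gap $I$. Use (A3) with the increasing move from (∗) if $\xi>\xi_I$, and with the decreasing move if $\xi<\xi_I$. The right side is then positive. So $M>0$, and $|T_j(\xi)-T_j(\xi_I)|/M$ is bounded by the real number $2/|w-z_j|$. We may therefore define

$$\sigma_j(\xi)=\operatorname{st}\frac{T_j(\xi)-T_j(\xi_I)}M\quad(\xi\in I),\qquad\bar\psi(z)=\operatorname{st}\frac{\psi(z)}M\quad(z\in S).$$

On each gap, $\sigma_j$ is nondecreasing and vanishes at the midpoint. The function $\bar\psi$ is bounded, is convex on each cell, and takes both values $0$ and $1$. A finite convex function on a polytope is upper semicontinuous there [13, Theorem 10.2], so $\bar\psi$ is upper semicontinuous on $S$.

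For any move from $S$ and any $\xi$ that it crosses, (A3) gives

$$2\ge\bar\psi(z')-\bar\psi(z)\ge(w-z_j)\sigma_j(\xi). \tag{A4}$$

Averaging over $\xi$, we obtain

$$\bar\psi(z')-\bar\psi(z)\ge\int_{z_j}^w\sigma_j(\xi)\,d\xi, \tag{A5}$$

where the oriented integral may be $-\infty$. Equality is possible only if $\sigma_j$ is constant on the crossed interval.

*Step 4. A potential.* We must allow for $\sigma_j$ failing to be integrable at an end of a gap. Call two points of $[a_j^-,a_j^+]$ equivalent if $|\sigma_j|$ is integrable between them. The classes are intervals, and each gap lies within one class. So there are finitely many classes.

By (A4) and monotonicity, $\sigma_j(\xi)$ stays bounded as a crossed number $\xi$ approaches the end $w$ of a move. Hence $w$ is in the class of the gap traversed. A move that changes class must therefore pass between two adjacent classes, starting from their common endpoint. That endpoint belongs to only one of the two classes, so passage between them is possible in at most one direction.

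Form the directed graph whose nodes are the products of classes that meet $S$, with an arc whenever a move from $S$ leads from one product to another. A directed cycle would pass between two adjacent classes of some coordinate in both directions, so there is none. Hence there is a product of classes $\Lambda=\Lambda_1\times\dots\times\Lambda_m$ that meets $S$ and such that no move from $S\cap\Lambda$ leaves $\Lambda$.

Let $H_j$ be an indefinite integral of $\sigma_j$ on $\Lambda_j$. It is continuous. Because $\sigma_j$ is nondecreasing on gaps, $H_j$ tends to $+\infty$ at any endpoint of $\Lambda_j$ that does not belong to $\Lambda_j$. Consequently

$$G(z)=\bar\psi(z)-\sum_jH_j(z_j)$$

attains its maximum over $S\cap\Lambda$ on a nonempty compact set $S'$. By (A5), no move from $S\cap\Lambda$ decreases $G$.

*Step 5. The contradiction.* Let $C_j'$ consist of $C_j$ and of all points of its gaps at which $\sigma_j$ is not locally constant. This set is closed. We show that $(S',C')$ is admissible.

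A move from $S'$ ends in $S'$ and gives equality in (A5). So $\sigma_j$ is constant on the crossed interval, which thus contains no point of $C_j'$. This proves (ii).

For (i), let $z\in S'$ and let $Q'\subset Q(z)\subset S$ be its cell relative to $C'$. On the interior of each nondegenerate side of $Q'$, the corresponding $\sigma_j$ is constant. Hence $Q'\subset\Lambda$, each $H_j$ is affine on the $j$th side, and $G$ is convex on $Q'$. Since $G$ attains its maximum over $Q'$ at the relative interior point $z$, it is constant on $Q'$. So $Q'\subset S'$.

By maximality, $S'=S$ and $C'=C$. The second equality says that $\sigma_j$ is constant on every gap, hence zero. The first then says that $\bar\psi$ is constant on $S$. But $\bar\psi$ takes both values $0$ and $1$. □

**Proof of Lemma 1.** Suppose that no finite set has the required property. Then for each finite $Z\subset B$ there is an ordered family in which every $z\in Z$ has a maximizer $k(z)$ with

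$$\|y^{k(z)}-z\|>\epsilon(z).$$

For $z\in B\setminus Z$, let $k(z)$ be any maximizer. The functions

$$\varphi_Z(z)=\max_k\,(z^Tu^k+\mu_k),\qquad\pi_Z(z)=u^{k(z)}$$

satisfy (A1).

For each $j$, list the distinct points $(y_j^k,u_j^k)$ of the plane by increasing ordinate. Join them by segments, and prolong the resulting curve at both ends by rays of slope $1$. Since the family is ordered, every segment is vertical or has positive slope. Let $T_{Z,j}(w)$ be the lowest ordinate of the curve at abscissa $w$. Then $T_{Z,j}$ is strictly increasing, and

$$T_{Z,j}(w)<u_j^k\ \text{ if } w<y_j^k,\qquad T_{Z,j}(w)>u_j^k\ \text{ if } w>y_j^k .$$

If $z\in Z$, then for some $j$ one of the numbers $w=z_j\pm\epsilon(z)$ lies strictly between $z_j$ and $y_j^{k(z)}$. This $w$ belongs to $[-1,1]$ and satisfies

$$(w-z_j)\big(\pi_{Z,j}(z)-T_{Z,j}(w)\big)>0. \tag{A6}$$

Let $\mathcal Z$ be the collection of finite subsets of $B$. The sets $\{Z\in\mathcal Z\mid z\in Z\}$, for $z\in B$, have the finite intersection property, so they all belong to some ultrafilter $\mathcal U$ on $\mathcal Z$. Let $F=\mathbb R^{\mathcal Z}/\mathcal U$ be the ultrapower. It is an ordered field containing $\mathbb R$, in which an inequality holds exactly when the set of $Z$ for which it holds belongs to $\mathcal U$.

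The families $\varphi_Z$, $\pi_Z$ and $T_{Z,j}$ define functions $\varphi$, $\pi$ and $T_j$ over $F$. These satisfy (A1), and each $T_j$ is strictly increasing.

Fix $z\in B$. There are only $2m$ choices of an index $j$ and a sign in $w=z_j\pm\epsilon(z)$. So one fixed choice satisfies (A6) for a set of $Z$ belonging to $\mathcal U$, and this choice is a move from $z$. Thus every point of $B$ admits a move, contrary to Lemma 9. □
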